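# Stagnation of the Symmetric Adjoint Broyden Method on Positive Definite Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and Li proved that their symmetric adjoint Broyden method with a nonmonotone line search converges globally and superlinearly. We show that, for the undamped update, the convergence cannot be made uniform in the dimension. This is so even for linear equations whose symmetric positive definite matrix $A$ has its spectrum in a fixed interval $[m,M]$. Put $\kappa=M/m$. If $B_0=I$, $m\ge100$ and $\sqrt M-\sqrt m\ge2\sqrt\kappa$, then in every dimension $n\ge 2$ the residual can stay above a fixed fraction of its initial norm for $n$ iterations. The nonsymmetric update reproduces the conjugate gradient method on the same equations. Conversely, if $\sqrt M-\sqrt m<\max\{1,2\kappa^{-2}\}$, all runs with nonsingular matrices obey a dimension-free bound. The critical value of $\sqrt M-\sqrt m$ therefore tends to $2$ as $m\to\infty$. For $B_0=q^2A$, where $0<q<1$ and $q^2$ is not a trial step length, the critical value of $q$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In Hilbert space the method can fail to converge to the solution of a smooth strongly monotone equation, even when $B_0$ is the exact Jacobian.

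**Key words:** *symmetric adjoint Broyden update, lower bound, stagnation, global convergence, dimension-free convergence*

**Mathematics Subject Classification:** *65H10, 65F10, 90C53*

## 1 Introduction

Consider the equations
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^n$ has a symmetric Jacobian $F'(x)$. Write $F_k=F(x_k)$. A quasi-Newton method solves $B_kd_k=-F_k$ and takes the step $s_k=x_{k+1}-x_k=\alpha_kd_k$. The adjoint Broyden tangent update of Schlenkrich, Griewank and Walther [13] is
$$B_{k+1}=B_k+\frac{\sigma_k\sigma_k^T}{\sigma_k^T\sigma_k}(F'(x_{k+1})-B_k),\qquad \sigma_k=(F'(x_{k+1})-B_k)s_k. \tag{1.2}$$
Cao and Li [1] symmetrized it in the manner of the PSB update. Their formula can be written as
$$F'(x_{k+1})-B_{k+1}=\Big(I-\frac{\sigma_k\sigma_k^T}{\sigma_k^T\sigma_k}\Big)(F'(x_{k+1})-B_k)\Big(I-\frac{\sigma_k\sigma_k^T}{\sigma_k^T\sigma_k}\Big). \tag{1.3}$$
With the line search of Li and Fukushima [8], they obtained global and superlinear convergence when $F'$ is Lipschitz continuous and nonsingular on a bounded level set [1, Theorems 3.6 and 3.8]. These theorems give no iteration count. For large problems one would like a count that does not depend on $n$.

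There is reason to expect such a count, at least for linear equations. Griewank, Schlenkrich and Walther showed that an implementation of the nonsymmetric adjoint Broyden method reduces to GMRES in the affine case [6]. They also proved an R-order estimate in fixed dimension [7]. The negative results known to us concern other methods. Powell [12] exhibited slow behavior of DFP on two-dimensional quadratics. Superlinear convergence of secant methods can be lost in Hilbert space [5, 15]. Recent examples limit the Q-order of BFGS [9] and its complexity when the condition number is unbounded [2]. Closest in spirit is the construction of Greenbaum, Pták and Strakoš [4], who prescribe the GMRES residuals and then find the matrix. GMRES, however, cannot stagnate on a well-conditioned symmetric positive definite matrix. We know of no earlier lower bound for (1.3).

We show that (1.3) can stagnate on such matrices. Let $F(x)=Ax-b$, where $A$ is symmetric with spectrum in $[m,M]$ and $0<m<M$. Put
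$$\kappa=M/m,\qquad \Delta=\sqrt M-\sqrt m .$$
Our results concern the algorithm of [1] in exact arithmetic, with the undamped update (1.3) and with all $B_k$ nonsingular.

(i) Let $B_0=I$, as in the experiments of [1]. If $m\ge100$ and $\Delta\ge2\sqrt\kappa$, then for every $n\ge2$ there is an open set of problems with $\|F_k\|>c\|F_0\|$ for $1\le k\le n$. The constant $c>0$ is independent of $n$. For every $\kappa>1$, a suitable $m$ allows $c=1$. The count $n$ is optimal, in the sense that $x_n+d_n$ is always the solution.

(ii) If $B_0=I$, $\Delta<\max\{1,2\kappa^{-2}\}$ and $\|F_0\|\le1$, then $\|F_k\|\le C/k$ with $C$ independent of $n$. Since $\sqrt\kappa=1+\Delta/\sqrt m$, the transition between (i) and (ii) occurs at $\Delta=2+O(m^{-1/2})$.

(iii) Let $B_0=q^2A$ with $0<q<1$. The bound in (ii) holds if $q>(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Under the reverse strict inequality, stagnation for $n$ iterations is possible, provided that $q^2$ is not a trial step length. Thus a relative error of order $\kappa^{-1/2}$ in $B_0$ is enough to cause it.

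(iv) The global convergence theorem of [1] does not extend to $\ell^2$, even for a smooth strongly monotone $F$ and $B_0=F'(x_0)$.

Section 2 expresses the iteration through one Cholesky factorization. Section 3 proves (i). Section 4 gives the explicit example behind (iii) and (iv), and Section 5 proves the upper bounds. Section 6 discusses the limits of the results.

## 2 Symmetric Adjoint Broyden Update for Linear Equations

We use $\|\cdot\|$ for the Euclidean and spectral norms. Coordinates are numbered from $0$, and $e_0,e_1,\dots$ are the coordinate vectors. The principal submatrix of $T$ with indices at least $k$ is denoted by $T_{[k]}$.

Fix $\rho,\lambda\in(0,1)$, $\mu_1,\mu_2>0$ and positive numbers $\eta_k$ with $\sum\eta_k\le\eta<\infty$. All constants below may depend on these parameters.

**Algorithm 2.1** ([1]). Choose $x_0$ and a symmetric nonsingular $B_0$. For $k=0,1,\dots$ do the following.

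**Step 1.** Stop if $F_k=0$. Otherwise solve $B_kd_k=-F_k$.

**Step 2.** Take $\alpha_k=1$ if
$$\|F(x_k+d_k)\|\le\lambda\|F_k\|-\mu_2\|d_k\|^2. \tag{2.1}$$
Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$\|F(x_k+\alpha d_k)\|\le(1+\eta_k)\|F_k\|-\mu_1\|\alpha d_k\|^2. \tag{2.2}$$

**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$ and define $B_{k+1}$ by (1.3). If $\sigma_k=0$, keep $B_{k+1}=B_k$.

We call a run *regular* if all its matrices $B_k$ are nonsingular. The algorithm of [1] has a damping parameter $\theta_k$, and the value $\theta_k=1$ is allowed whenever it gives a nonsingular matrix. Hence every regular run is a run of that algorithm. With $\mu=\min\{\mu_1,\mu_2\}$, Step 2 implies
$$\|F_{k+1}\|\le(1+\eta_k)\|F_k\|-\mu\|s_k\|^2,\qquad \|F_k\|\le e^\eta\|F_j\|\quad(j\le k). \tag{2.3}$$

Unless otherwise stated, $F(x)=Ax-b$ with $A$ as in Section 1. Set
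$$H=A^{-1},\qquad E=A-B_0,\qquad r_k=F(x_k+d_k).$$
Let $Q_k$ be the orthogonal projector onto $\{r_0,\dots,r_{k-1}\}^\perp$. The first lemma is a form of the heredity property [1, Lemma 2.3].

**Lemma 2.2.** *For any step lengths in $(0,1]$, the vectors $r_k$ are mutually orthogonal, and*
$$B_k=A-Q_kEQ_k,\qquad r_k=Q_kEQ_kd_k,\qquad F_{k+1}=(1-\alpha_k)F_k+\alpha_kr_k. \tag{2.4}$$
*In a regular run, if $r_k=0$, then all later $r_j$ vanish. In particular, $r_n=0$ unless the run has already stopped.*

*Proof.* We have $r_k=F_k+Ad_k=(A-B_k)d_k$. This gives the last formula and $\sigma_k=\alpha_kr_k$. If the first formula holds for $k$, then the second holds and $r_k$ lies in the range of $Q_k$. Now (1.3) gives the first formula for $k+1$. If $r_k=0$, then $B_{k+1}=B_k$ and $d_{k+1}=(1-\alpha_k)d_k$, so $r_{k+1}=0$. □

The next identity is used for both the lower and the upper bounds.

**Lemma 2.3.** *Let $E$ be positive definite and $G=E^{-1}$. Let $U=[u_0,\dots,u_{K-1}]$ have orthonormal columns, and let $U^TGU=R^TR$ be the Cholesky factorization. Write $R=D+X$ with $D$ diagonal and $X$ strictly upper triangular.*

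*(a) If $r_k=t_ku_k$ with $t_k\ne0$ for all $k<K$, then*
$$\big(X^TX-U^T(G-H)U\big)_{jk}=u_j^THF_k/t_k,\qquad k\le j<K. \tag{2.5}$$

*(b) Let $K=n$ and $U=I$. Suppose that, for a given $k$, $Q_k$ projects onto $\mathrm{span}\{e_k,\dots,e_{n-1}\}$ and (2.5) holds with some $t_k\neq0$. Then $d=H(t_ke_k-F_k)$ solves $B_kd=-F_k$.*

*Proof.* For $j\ge k$ we have $(R^TR-X^TX)_{jk}=(R^TD)_{jk}$. Hence (2.5) is equivalent to
$$U^Tw=R^TDe_k,\qquad\text{where } w=Q_kH(u_k-F_k/t_k). \tag{2.6}$$

(a) Here $w=Q_kd_k/t_k$, so $Q_kEw=u_k$ by (2.4). Thus $w=GUy$ with $y\in e_k+\mathrm{span}\{e_0,\dots,e_{k-1}\}$. The vector $z=Ry$ lies in $De_k+\mathrm{span}\{e_0,\dots,e_{k-1}\}$. The first $k$ entries of $R^Tz=U^Tw$ vanish, and therefore so do those of $z$. This gives $z=De_k$, which is (2.6).

(b) By (2.6), $Q_kEw=Q_kR^{-1}De_k=e_k$. Hence $B_kd=Ad-t_ke_k=-F_k$. □

For comparison we record the behavior of the nonsymmetric update. The statement is a variant of the Krylov property found in [6].

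**Proposition 2.4.** *Replace (1.3) by (1.2) and let $B_0=I$. Then all $B_k$ are nonsingular, and $y_k=x_k+d_k$ is the $k$th conjugate gradient iterate started from $y_0$. If $\|F_0\|\le2m^2/(9\mu_1e^\eta)$, then*
$$\|F_{k+1}\|\le4(1+\eta)(1+M)\sqrt\kappa\,\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|F_0\|.$$

*Proof.* As in Lemma 2.2, $A-B_k=Q_kE$, and $r_k$ is orthogonal to $\mathcal U_k=\mathrm{span}\{r_0,\dots,r_{k-1}\}$. Thus $B_k=(I-Q_k)A+Q_k$. If $B_kz=0$, then $Q_kz=0$ and $z^TAz=0$, so $z=0$.

Since $Q_jEs_j=\alpha_jr_j$, we have $x_k-F_k=y_0-\sum_{j<k}Es_j\in y_0+\mathcal U_k$. Also $Q_kd_k=-Q_kF_k$. Hence $y_k\in y_0+\mathcal U_k$ and $F(y_k)\perp\mathcal U_k$. These conditions characterize the conjugate gradient iterates.

If $\|r_k\|\le\|F_k\|/2$, then $\|d_k\|\le3\|F_k\|/(2m)$ and the unit step satisfies (2.2). Otherwise $\|F_k\|<2\|r_k\|$. In both cases $\|F_{k+1}\|\le2(1+\eta)\|r_k\|$. The standard conjugate gradient estimate and $r_0=(I-A)F_0$ finish the proof. □

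## 3 A Lower Bound for the Identity Initial Matrix

We first construct a matrix $A$ for which $B_1,\dots,B_{n-1}$ would all be singular, with spectral bounds independent of $n$. We then perturb it to obtain a regular run.

For $0<\omega<1/10$ put
$$\beta=\frac{\omega}{\sqrt{1-\omega^2}},\qquad \tau=(1-\omega)\beta,\qquad \nu=\omega\beta,\qquad \psi(g)=\frac{g^2}{1+g}.$$
Then $\psi(\beta^2)=\nu^2$. Let $n\ge2$, and let $\mathcal T$ be the space of strictly upper triangular matrices of order $n$. To $X\in\mathcal T$ we associate
$$R=\tau I+X,\qquad G=R^TR,\qquad A=I+G^{-1},\qquad H=A^{-1}. \tag{3.1}$$
Note that $G-H=HG=\psi(G)$. Letting $t_k\to\infty$ in (2.5) for $k\ge1$ leads to the equation
$$\Psi(X):=\big(X^TX-\psi(G)\big)_{[1]}=0.$$
The map $\Psi$ takes $\mathcal T$ to the symmetric matrices of order $n-1$, which form a space of the same dimension.

**Lemma 3.1.** *There is a zero $X^*$ of $\Psi$ with the following properties. It depends analytically on $\omega\in(0,1/10)$, its superdiagonal entries are at least $(1-2\omega)^2\nu$, and $\Psi'(X^*)$ is invertible. The associated matrices satisfy $\|G^*\|\le\beta^2$ and*
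$$\omega^{-2}I\preceq A^*\preceq\Big(1+\frac{\omega^{-2}-1}{(1-2\omega)^2}\Big)I. \tag{3.2}$$

*Proof.* For $X\in\mathcal T$ let $\psi(G)_{[1]}=V^TV$ be the Cholesky factorization, and put
$$\Phi(X)=\begin{pmatrix}0&V\\0&0\end{pmatrix}\in\mathcal T.$$
The map $\Phi$ is analytic in $(X,\omega)$, and $\Psi(X)=(X^TX-\Phi(X)^T\Phi(X))_{[1]}$.

Consider the convex set $\mathcal B=\{X\in\mathcal T:\|X\|\le\nu\}$. For $X\in\mathcal B$ the singular values of $R$ lie in $[\tau-\nu,\tau+\nu]=[(1-2\omega)\beta,\beta]$, which gives the bounds on $G$ and $A$. Moreover $\|R\|<\beta$, since equality would give the nilpotent matrix $X$ the eigenvalue $\nu$. The function $\psi$ is increasing, and $\psi(ag)\ge a^2\psi(g)$ for $0<a\le1$. Therefore the singular values of $V$, and hence its diagonal entries, lie in $[(1-2\omega)^2\nu,\nu)$. Thus $\Phi$ maps $\mathcal B$ into its interior.

We next show that $\Phi$ is a contraction in the Frobenius norm, using the usual first-order analysis of the Cholesky factor (cf. [16]). Let a dot denote the derivative in a direction $Y\in\mathcal T$. Then $\|\dot G\|_F\le2\beta\|Y\|_F$. Since $\psi(G)=G-I+(I+G)^{-1}$,
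$$\dot\psi=\dot G-(I+G)^{-1}\dot G(I+G)^{-1}.$$
In an eigenbasis of $G$, this multiplies the entries of $\dot G$ by the numbers $1-(1+g_i)^{-1}(1+g_j)^{-1}\in[0,2\beta^2]$. So $\|\dot\psi\|_F\le4\beta^3\|Y\|_F$.

Write $\dot V=ZV$ with $Z$ upper triangular. Then $V^T(Z+Z^T)V=\dot\psi_{[1]}$ and $\|Z+Z^T\|_F\ge\sqrt2\|Z\|_F$. Hence
$$\|\dot V\|_F\le\nu\|Z\|_F\le\frac{4\beta^3\|Y\|_F}{\sqrt2(1-2\omega)^4\nu}=\frac{2\sqrt2\,\omega\,\|Y\|_F}{(1-\omega^2)(1-2\omega)^4}\le0.7\|Y\|_F.$$
It follows that $\Phi$ has a unique fixed point $X^*$ in $\mathcal B$. This point is interior, so it is analytic in $\omega$ by uniqueness and the implicit function theorem.

Finally, $\Psi'(X^*)$ is the composition of the invertible map $I-\Phi'(X^*)$ with $Y\mapsto(X^{*T}Y+Y^TX^*)_{[1]}$. The latter sends the element of $\mathcal T$ with upper right block $ZV$ to $V^T(Z+Z^T)V$, so it is injective. □

**Theorem 3.2.** *Let $m\ge100$ and $\sqrt M-\sqrt m\ge2\sqrt{M/m}$. There is a constant $c>0$ with the following property. For every $n\ge2$ and $\delta\in(0,1]$ there is a nonempty open set of pairs $(A,F_0)$, with $A$ symmetric, $mI\prec A\prec MI$ and $\delta/2<\|F_0\|<\delta$, on which Algorithm 2.1 with $B_0=I$ is regular and*
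$$\min_{\alpha\in R}\|F(x_k+\alpha d_k)\|>c\|F_0\|,\qquad 1\le k\le n-1. \tag{3.3}$$
*In particular, $\|F_k\|>c\|F_0\|$ for $1\le k\le n$.*

*Proof.* *Step 1: choice of $\omega$.* The hypothesis says that $M\ge m/(1-2m^{-1/2})^2$. Hence the bounds in (3.2) lie in $(m,M)$ for all $\omega$ slightly smaller than $m^{-1/2}$.

By Lemma 3.1, $G^*_{10}=\tau X^*_{01}\ge(1-2\omega)^2\tau\nu$ and $|\psi(G^*)_{10}|\le\nu^2$. So the analytic function $\psi(G^*)_{10}/G^*_{10}$ of $\omega$ tends to zero as $\omega\to0$. The same is true of $\tau^2/(1+\tau^2)$. Each function therefore equals a power of $\rho$ for only countably many $\omega$. We fix $\omega$ slightly below $m^{-1/2}$ and outside these exceptional sets for all $n$. Then
$$c=\frac1{2\beta^2}\inf_{i\ge0}|(1-\rho^i)\tau^2-\rho^i|$$
is positive and independent of $n$ and $\delta$.

*Step 2: the first iteration.* For $X$ near $X^*$ define $A$ by (3.1), and let $F_0=\zeta Ge_0$ with $\zeta>0$. At $X=X^*$ and $k=0$, each test in (2.1) and (2.2) is an equality for at most one $\zeta>0$. Avoid these values and choose $\zeta$ with $\delta/2<\|F_0\|<\delta$. Then $\alpha_0$ is constant for $X$ near $X^*$, and
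$$r_0=-\zeta e_0,\qquad F_1=\zeta\big((1-\alpha_0)G-\alpha_0I\big)e_0,\qquad HF_1=\zeta(\psi(G)-\alpha_0G)e_0.$$
We mark values at $X^*$ by a star. Since $G_{00}=\tau^2$ and $\|F_0^*\|\le\zeta\beta^2$, Step 1 gives
$$|e_0^TF_1^*|\ge2c\|F_0^*\|,\qquad e_1^TH^*F_1^*\ne0. \tag{3.4}$$

*Step 3: the limiting residuals.* For $k=1,\dots,n-1$ we choose $\gamma_k>0$ recursively and set $F_{k+1}^*=F_k^*+\gamma_ke_k$. All these vectors have the same nonzero $e_0$-component. The function
$$\varphi_k(\gamma)=\|F_k^*+\gamma e_k\|+\mu_1\gamma^2\|H^*e_k\|^2-(1+\eta_k)\|F_k^*\|$$
is convex, is negative at $0$, and tends to infinity. So it has a unique positive zero $\bar\gamma_k$. Every $\gamma_k\in(\rho\bar\gamma_k,\bar\gamma_k)$ satisfies
$$\varphi_k(\gamma_k)<0<\varphi_k(\gamma_k/\rho). \tag{3.5}$$
The equation $\Psi(X^*)=0$ can be written as
$$H^*_{[1]}=\big(\tau^2I+\tau(X^*+X^{*T})\big)_{[1]}. \tag{3.6}$$
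Thus $H^*_{k+1,k}>0$ for $1\le k\le n-2$, and at most one value of $\gamma_k$ makes $e_{k+1}^TH^*F^*_{k+1}$ vanish. Avoiding it, and using (3.4), we obtain
$$e_k^TH^*F_k^*\ne0,\qquad 1\le k\le n-1. \tag{3.7}$$

*Step 4: the perturbation.* For small $\alpha$ and $X$ near $X^*$, let $f_1$ be the vector $F_1$ of Step 2, and set $f_{k+1}=(1-\alpha)f_k+\gamma_ke_k$. Consider the equations
$$\big(X^TX-\psi(G)\big)_{jk}=\frac{\alpha}{\gamma_k}e_j^THf_k,\qquad 1\le k\le j\le n-1. \tag{3.8}$$
At $\alpha=0$ they reduce to $\Psi(X)=0$. By Lemma 3.1 and the implicit function theorem, they have a solution $X(\alpha)$ that tends to $X^*$ as $\alpha\to0$. Then also $f_k\to F_k^*$. We take $\alpha=\rho^i$ with $i$ large, and use the data $(A,F_0)$ associated with $X(\alpha)$.

*Step 5: identification of the run.* We claim that, for $1\le k\le n-1$ and all large $i$, the matrix $B_k$ is nonsingular and
$$F_k=f_k,\qquad r_k=(\gamma_k/\alpha)e_k,\qquad \alpha_k=\alpha.$$
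Suppose this is known for smaller positive indices. By (2.4), $F_k=f_k$ and $Q_k$ projects onto $\mathrm{span}\{e_k,\dots,e_{n-1}\}$. By (3.8) and Lemma 2.3(b), the vector $d=H(\gamma_ke_k/\alpha-f_k)$ solves $B_kd=-f_k$.

Let $B_k^*$ be the limit of $B_k$ as $i\to\infty$, and let $B_k^*z=0$. Then $y=A^*z=Q_kE^*Q_kH^*y$ is supported on the indices at least $k$. Since $R^*$ is upper triangular, $(E^*_{[k]})^{-1}=R_{[k]}^{*T}R^*_{[k]}$. Identifying $y$ with its trailing part and using (3.6), we get
$$0=\big(R_{[k]}^{*T}R^*_{[k]}-H^*_{[k]}\big)y=X_{[k]}^{*T}X^*_{[k]}y.$$
The superdiagonal of $X^*$ has no zero, so $z$ is a multiple of $H^*e_k$.

Every null vector of the symmetric matrix $B_k$ is orthogonal to $f_k=-B_kd$. If $B_k$ were singular for arbitrarily large $i$, a limit of unit null vectors would give $e_k^TH^*F_k^*=0$, contrary to (3.7). Hence $B_k$ is nonsingular, $d_k=d$ and $r_k=(\gamma_k/\alpha)e_k$.

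As $i\to\infty$ we have $\|r_k\|\to\infty$, so (2.1) fails. Also $\alpha d_k\to\gamma_kH^*e_k$. By (3.5), the test (2.2) holds strictly at $\alpha$ and fails at $\alpha/\rho$. By convexity it fails at all larger step lengths. Therefore $\alpha_k=\alpha$, and the claim follows. Since $B_k=A$ for $k\ge n$, the run is regular.

*Step 6: conclusion.* Since $\alpha Ad_k\to\gamma_ke_k$, the left side of (3.3) tends to the distance from $F_k^*$ to $\mathrm{span}\{e_k\}$. This distance is at least $|e_0^TF_1^*|$, so (3.4) gives (3.3) for large $i$.

Fix such an $i$. During the first $n$ iterations all tests are decided by strict inequalities, all $B_k$ are nonsingular, and all $r_k$ are nonzero. These properties and (3.3) persist under small changes of $(A,F_0)$. □

The theorem applies, for example, to $[m,M]=[100,157]$. A suitable interval excludes any decrease at all.

**Corollary 3.3.** *For every $\kappa>1$ there is an $m$ such that the conclusion of Theorem 3.2 holds for $[m,\kappa m]$ with $c=1$.*

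*Proof.* Take a small power $\hat\alpha$ of $\rho$, and a nonexceptional $\omega$ with
$$2+\eta_0/3<\hat\alpha/\omega^2<2+2\eta_0/3.$$
Put $m=\omega^{-2}\kappa^{-1/2}$. If $\hat\alpha$ is small enough, (3.2) places the spectrum of $A^*$ in $(m,\kappa m)$ and gives $\|I-\hat\alpha A^*\|+\mu_1\hat\alpha^2<1+\eta_0$. Thus $\hat\alpha$ satisfies (2.2) at $k=0$, and $\alpha_0\ge\hat\alpha$. For small $\hat\alpha$ it follows that
$$|e_0^TF_1^*|/\|F_0^*\|\ge(\hat\alpha-\tau^2)/\beta^2>1.$$
Use this in place of the first inequality in (3.4). □

## 4 An Explicit Example with an Accurate Initial Matrix

The identity underestimates the matrices of Section 3 by a large factor. We now show that stagnation is also possible when the relative error of $B_0$ is small. In this section $2\le n\le\infty$. The case $n=\infty$ refers to the space $\ell^2$, where statements for $k\le n$ hold for all $k$.

Let $0<q<1$ and $0<\varepsilon\le1$. For $k\ge1$ put $\varepsilon_k=\varepsilon q^{2k+2}$, and define $q_k\in(q,1)$ by $1-q_k^2=(1-q^2)/(1+\varepsilon_k)$. Let $A$ be the symmetric tridiagonal matrix with
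$$v^TAv=v_0^2+\sum_{1\le k<n}\frac{(v_k-q_kv_{k-1})^2}{1-q_k^2}. \tag{4.1}$$
Multiplication shows that its inverse has entries $H_{kk}=1$ and $H_{jk}=q_{j+1}\cdots q_k$ for $j<k$. Absolute row sums give
$$\|A\|,\ \|H\|\le\frac{1+q_1}{1-q_1}\le\frac8{1-q^2}. \tag{4.2}$$

**Theorem 4.1.** *Let $A$ be given by (4.1), let $B_0=q^2A$, and let $F_0$ be a multiple of $e_0$. Use the update (1.3) with any step lengths in $(0,1]$ such that $F_1\ne0$ and $\|F_k\|\le\Gamma\|F_1\|$ for $k\ge1$. Then all $B_k$ are invertible, and there is $c=c(q,\Gamma)>0$ with*
$$\|F_k\|\ge\max\Big\{c,\ 1-\frac{\Gamma\varepsilon}{1-q}\Big\}\|F_1\|,\qquad1\le k\le n.$$
*If $n$ is finite, then $\det B_k=-\varepsilon\det B_0$ for $1\le k<n$.*

*Proof.* We have $E=(1-q^2)A$, $r_0=(1-q^{-2})F_0$ and $F_1=(1-\alpha_0q^{-2})F_0$. Let $1\le k<n$, and suppose that $r_j$ is a nonzero multiple of $e_j$ for each $j<k$. Then $Q_kF_k=0$.

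Let $B_kd=-f$ with $Q_kf=0$. Applying $Q_k$ gives $q^2Q_kAQ_kd=-Q_kA(I-Q_k)d$. This is a multiple of $e_k$ because $A$ is tridiagonal. Hence, for some number $t$,
$$Ad+f=(1-q^2)Q_kAQ_kd=te_k. \tag{4.3}$$
The product form of $H$ yields $Q_kd=Q_kH(te_k-f)=(t-e_k^THf)Q_kHe_k$. Moreover, $AH=I$ shows that $A_{[k]}H_{[k]}$ differs from the identity only in its first row, whose first entry is $1/(1-q_k^2)$. So (4.3) becomes $t=(1+\varepsilon_k)(t-e_k^THf)$, that is,
$$t=(1+\varepsilon_k^{-1})\,e_k^THf. \tag{4.4}$$
Taking $f=0$ shows that $B_k$ is injective. It is a finite rank perturbation of $q^2A$, so it is invertible. For finite $n$,
$$\det B_k=\det A\cdot\det\big(I-(1-q^2)A_{[k]}H_{[k]}\big)=-\varepsilon_kq^{2(n-k-1)}\det A=-\varepsilon\det B_0.$$

Put $z_k=e_{k-1}^THF_k$, so that $|z_1|=\|F_1\|$. Taking $f=F_k$ in (4.4) and using (2.4), we find
$$r_k=(1+\varepsilon_k^{-1})q_kz_ke_k,\qquad z_{k+1}=(1+\alpha_k/\varepsilon_k)q_kz_k.$$
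Thus $|z_k|\ge q^{k-1}\|F_1\|$ and $r_k\ne0$, which continues the induction.

Since $r_k\perp F_k$, we have $\alpha_k\|r_k\|\le\|F_{k+1}\|\le\Gamma\|F_1\|$. Hence $\alpha_k\le\Gamma\varepsilon q^k$. For $1\le l\le k$, the first $l$ coordinates of $F_k$ are those of $F_l$ multiplied by $\prod_{j=l}^{k-1}(1-\alpha_j)$. Therefore
$$\|F_k\|\ge\Big(1-\frac{\Gamma\varepsilon q^l}{1-q}\Big)\|F_l\|.$$
The choice $l=1$ gives one of the two bounds. For the other, fix $l$ with $\Gamma q^l/(1-q)\le1/2$. For $k\le l$ we have $\|F_k\|\ge|z_k|/\|H\|\ge q^l(1-q^2)\|F_1\|/8$. So $c=q^l(1-q^2)/16$ works for all $k$. □

When $\varepsilon=1$, the quantity $|\det B_k|$ never decreases. A safeguard that damps the update only when the determinant drops, as in Moré and Trangenstein [10], is then never activated.

**Corollary 4.2.** *Suppose that $0<q<(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and that $q^2$ is not a power of $\rho$. There is $c>0$ such that, for every $n$ and every prescribed $\|F_0\|>0$, some system with spectrum in $[m,M]$ gives a regular run of Algorithm 2.1 with $B_0=q^2A$ and $\|F_k\|\ge c\|F_0\|$ for all $k\le n$.*

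*Proof.* For small $\varepsilon$ we have $(1+q_1)/(1-q_1)\le\sqrt\kappa$. By (4.2), the matrix (4.1) multiplied by $\sqrt{mM}$ has its spectrum in $[m,M]$. Scaling $A$ and $B_0$ together leaves the residuals unchanged for given $F_0$ and given step lengths. Apply Theorem 4.1 with $\Gamma=e^\eta$, and note that $\|F_1\|/\|F_0\|\ge\inf_i|1-\rho^iq^{-2}|>0$. □

The initial matrix $q^2A$ can also arise as an exact Jacobian.

**Corollary 4.3.** *Let $0<q<1$ and let $A$ be given by (4.1). There are a point $x_0$ and a $C^\infty$ map $F$, whose Jacobian is symmetric, globally Lipschitz continuous and satisfies $q^3A\preceq F'(x)\preceq A$, such that Algorithm 2.1 with $B_0=F'(x_0)$ is regular and $\|F_k\|\ge c>0$ for all $k\le n$. The numbers $c$ and $\|F_0\|$ and the Lipschitz bound are independent of $n$. In particular, Theorem 3.6 of [1] does not extend to $\ell^2$.*

*Proof.* Choose a smooth nonincreasing function $h$ that equals $1$ near $-\infty$, equals $q^2$ on $[0,\infty)$, and satisfies $2|h'|\le q^2-q^3$. For $\xi,\delta>0$ let
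$$F(x)=h\big(\log(x^TAx/\xi^2)\big)Ax-\delta e_0,\qquad x_0=\xi He_0.$$
On a ball around the origin whose radius is independent of $\delta$ and $n$, we have $F(x)=Ax-\delta e_0$. For $x\ne0$,
$$F'(x)=hA+2h'\,\frac{Axx^TA}{x^TAx}.$$
This gives the stated bounds on $F'$. It also gives a Lipschitz bound that depends only on $h$, $\xi$ and (4.2).

Since $x_0^TAx_0=\xi^2$, we have $B_0=q^2A$, $F_0=(q^2\xi-\delta)e_0$ and $x_0+d_0=\delta q^{-2}He_0$. Choose first $\xi$ and then $\delta$ small, independently of $n$. Then (2.1) holds at $k=0$, $F_1=(q^{-2}-1)\delta e_0$, and $\sigma_0$ is a nonzero multiple of $e_0$.

By (2.3) and strong monotonicity, all later iterates are within $O(\delta)$ of the origin, where $F$ is affine. From $k=1$ on, the run is therefore one of those in Theorem 4.1, with $\Gamma=e^\eta$. □

In this example the map $x\mapsto x-B_0^{-1}F(x)$ has Lipschitz constant at most $q^{-2}-1$ in the norm $(x^TAx)^{1/2}$. For $q$ near $1$, the iteration would converge rapidly if $B_0$ were never updated.

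## 5 Dimension-Free Convergence below the Thresholds

We return to linear equations in finite dimension. This section shows that the constant $2$ in Theorem 3.2 and the bound on $q$ in Corollary 4.2 cannot be improved.

**Assumption 5.1.** One of the following holds.

(i) $B_0=I$ and $\Delta<\max\{1,2\kappa^{-2}\}$.

(ii) $B_0=q^2A$ for a fixed $q$ with $(\sqrt\kappa-1)/(\sqrt\kappa+1)<q<1$.

We shall consider sequences of matrices of varying order $K$, with the sequence index suppressed. *Bounded* means uniformly bounded in the spectral norm. Write $\langle T\rangle=K^{-1}\mathrm{tr}\,T$, and write $T\simeq T'$ if $\|T-T'\|_F^2/K\to0$. This relation is preserved under multiplication by bounded matrices, and it implies $\langle T-T'\rangle\to0$.

The following lemma uses the operator Poisson kernel, familiar from proofs of von Neumann's inequality [11, Chapter 2]. The idea of comparing two test objects with the same diagonal goes back to Forsythe and Straus [3].

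**Lemma 5.1.** *Let $N$ be bounded and strictly upper triangular. Suppose that $N^TN\simeq S$, where $aI\preceq S\preceq I$ for a constant $a>0$. For each $t$ with $0<|t|<1$ there are bounded matrices $P_t\succeq0$ such that, for every bounded diagonal $\Lambda\succeq\ell I$ with constant $\ell\ge0$,*
$$\langle\Lambda P_t\rangle=\langle\Lambda\rangle+o(1),\qquad t^{-1}\langle(\Lambda N+N^T\Lambda)P_t\rangle\ge2a\ell-o(1).$$

*Proof.* Let $N=O|N|$ be a polar decomposition with $O$ orthogonal. Put $Y=OS^{1/2}$ and $Z=|N|-S^{1/2}$. Taking the Frobenius inner product of $N^TN-S=|N|Z+ZS^{1/2}$ with $Z$ gives $\sqrt a\|Z\|_F\le\|N^TN-S\|_F$. Hence $Y\simeq N$. Define
$$W=(I-tY)^{-1},\qquad P_t=W+W^T-I=W^T(I-t^2S)W\succeq0.$$
For each $j\ge1$ we have $\langle\Lambda N^j\rangle=0$, so $\langle\Lambda Y^j\rangle\to0$. The Neumann series for $W$ converges uniformly, and therefore $\langle\Lambda YW\rangle\to0$. As $W=I+tYW$, this proves the first assertion and shows that $\langle W\rangle\to1$.

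From $P_t=W^T+tYW$ we also get
$$\langle(\Lambda N+N^T\Lambda)P_t\rangle=2\langle Y^T\Lambda P_t\rangle+o(1)=2t\langle Y^T\Lambda YW\rangle+o(1).$$
Since $W+W^T\succeq0$ and $Y^T\Lambda Y\succeq a\ell I$, we have $\langle Y^T\Lambda YW\rangle\ge a\ell\langle W\rangle$. □

The next lemma shows that a fixed proportion of the trial residuals are of moderate size.

**Lemma 5.2.** *Under Assumption 5.1 there is $\varepsilon\in(0,1]$, depending only on $m$, $M$ and, in case (ii), $q$, with the following property. Among the first $K$ iterations of any regular run, at least $\varepsilon K$ satisfy*
$$\varepsilon\|r_k\|\le\|F_k\|. \tag{5.1}$$

*Proof.* First let $B_0=I$ and $\Delta<1$. As in the Shisha–Mond inequality [14], we use the fact that $J=A^{1/2}-\sqrt{mM}A^{-1/2}$ satisfies $\|J\|\le\Delta$. For $z=p+w$ with $w=Q_kz$, we have $w^TAp=w^TJA^{1/2}p$. Hence
$$z^TB_kz=p^TAp+2w^TAp+\|w\|^2\ge(1-\Delta)\min\{m,1\}\|z\|^2.$$
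So $r_k=(I-AB_k^{-1})F_k$ satisfies (5.1) at every iteration, for a suitable $\varepsilon$.

In the remaining part of case (i) we have $1\le\Delta<2\kappa^{-2}$. Then $\kappa<\sqrt2$ and $\sqrt m=\Delta/(\sqrt\kappa-1)>5$. Here, and in case (ii), $E$ is positive definite, and $E$ and $G=E^{-1}$ are uniformly bounded.

By Lemma 2.2, all iterations from the first zero $r_k$ onward satisfy (5.1). It therefore suffices to treat runs with $r_0,\dots,r_{K-1}\neq0$. If the assertion fails, there is a sequence of such runs, with $\varepsilon\to0$, in which fewer than $\varepsilon K$ indices satisfy (5.1). Apply Lemma 2.3(a) with $u_k=r_k/\|r_k\|$. The matrices $R$, $R^{-1}$, $D$ and $X$ are bounded.

Consider the symmetric matrix on the left of (2.5). The part of column $k$ on and below the diagonal has norm at most $\varepsilon/m$ when (5.1) fails. It has bounded norm for the remaining columns, of which there are fewer than $\varepsilon K$. Consequently
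$$X^TX\simeq U^T(G-H)U,\qquad U^THU\simeq D^2+DX+X^TD. \tag{5.2}$$

*Case (i).* The eigenvalues of $G-H$ lie between $1/(M(M-1))$ and $1/(m(m-1))$. The diagonal entries of $R$ are at least its smallest singular value, so $D\succeq(M-1)^{-1/2}I$. Lemma 5.1 applies with
$$N=\sqrt{m(m-1)}\,X,\quad \Lambda=\frac D{\sqrt{m(m-1)}},\quad a=\frac{m(m-1)}{M(M-1)},\quad \ell=\frac1{\sqrt{m(m-1)(M-1)}}.$$
Its first assertion also applies to the diagonal matrices $I$ and $D^2$. For $0<t<1$, pair $M^{-1}I\preceq U^THU\preceq m^{-1}I$ with $P_t$ and with $P_{-t}$. By (5.2),
$$m^{-1}\ge\langle D^2\rangle+2ta\ell-o(1),\qquad M^{-1}\le\langle D^2\rangle-2ta\ell+o(1).$$
Subtract, pass to the limit, and let $t\to1$. This gives
$$\frac1m-\frac1M\ge\frac{4\sqrt{m(m-1)}}{M(M-1)^{3/2}}\ge\frac{4m}{M^{5/2}}.$$
The last step uses $(1-1/M)^3\le1-3/(2M)\le1-1/m$. Hence $\Delta\ge(M-m)/(2\sqrt M)\ge2\kappa^{-2}$, a contradiction.

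*Case (ii).* Now $G-H=q^2G$, so $X^TX\simeq q^2R^TR$. The strictly upper triangular matrix $N=q^{-1}XR^{-1}$ satisfies $N^TN\simeq I$, and hence also $NN^T\simeq I$. Since $DR^{-1}=I-qN$,
$$T:=D(U^TGU)^{-1}D=(I-qN)(I-qN)^T\simeq(1+q^2)I-q(N+N^T).$$
On the other hand, $(1-q^2)mD^2\preceq T\preceq(1-q^2)MD^2$. Pairing with $P_t$ and $P_{-t}$, where now $a=\ell=1$, yields
$$(1-q^2)m\langle D^2\rangle\le1+q^2-2tq+o(1),\qquad (1-q^2)M\langle D^2\rangle\ge1+q^2+2tq-o(1).$$
Passing to the limit and letting $t\to1$, we obtain $\kappa(1-q)^2\ge(1+q)^2$. This means $q\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, again a contradiction. □

**Theorem 5.3.** *Under Assumption 5.1 there is a constant $C$, independent of $n$ and of the particular system, such that every regular run of Algorithm 2.1 with $\|F_0\|\le1$ satisfies $\|F_K\|\le C/K$ for all $K\ge1$.*

*Proof.* We may assume that $F_K\neq0$. Call an index $k<K$ satisfying (5.1) of *type I* if $r_k^TF_k\le\|F_k\|^2/2$, and of *type II* otherwise. By Lemma 5.2, one of the two types occurs at least $\varepsilon K/2$ times.

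At an index of type I, the vector $Ad_k=r_k-F_k$ satisfies
$$F_k^TAd_k\le-\|F_k\|^2/2,\qquad \|F_k\|/2\le\|Ad_k\|\le2\|F_k\|/\varepsilon.$$
Hence $\|F(x_k+\alpha d_k)\|\le(1-\alpha/4)\|F_k\|$ for $0<\alpha\le\varepsilon^2/8$. Since $\|F_k\|\le e^\eta$, the test (2.2) holds whenever
$$0<\alpha\le\bar\alpha:=\min\Big\{\frac{\varepsilon^2}8,\ \frac{\varepsilon^2m^2}{16\mu_1e^\eta}\Big\}.$$
Thus $\|s_k\|\ge\rho\bar\alpha\|F_k\|/(2M)$. By (2.3), the sequence $\phi_k=\|F_k\|/\prod_{j<k}(1+\eta_j)$ is nonincreasing, and at an index of type I it satisfies
$$\phi_{k+1}\le\phi_k-c_1\phi_k^2,\qquad c_1=\mu e^{-\eta}\Big(\frac{\rho\bar\alpha}{2M}\Big)^2.$$
Each such index raises $1/\phi_k$ by at least $c_1$. If there are at least $\varepsilon K/2$ of them, then $\|F_K\|\le2e^\eta/(c_1\varepsilon K)$.

At an index of type II, the unit vector $u_k=r_k/\|r_k\|$ satisfies
$$\|Q_kF_k\|\ge u_k^TF_k>\varepsilon\|F_k\|/2.$$
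By (2.4), $Q_{k+1}F_{k+1}=(1-\alpha_k)Q_{k+1}F_k$ for every $k$. So $\|Q_kF_k\|^2$ is nonincreasing, and each index of type II multiplies it by at most $1-\varepsilon^2/4$. Suppose there are $j\ge\varepsilon K/2$ such indices, and let $k$ be the last one. Then
$$\|F_K\|\le e^\eta\|F_k\|\le\frac{2e^\eta}\varepsilon\Big(1-\frac{\varepsilon^2}4\Big)^{(j-1)/2}.$$
This is also at most $C/K$ for a suitable $C$. □

## 6 Final Remarks

The symmetrization in [1] preserves heredity and the least change property, but it loses the conjugate gradient behavior of the nonsymmetric update. Under the hypotheses of [1], no iteration bound that covers all runs of the algorithm can be independent of the dimension. This remains true for linear equations with condition number arbitrarily close to one.

The results have some limits. For $B_0=I$ the threshold is determined only asymptotically, and its exact value for fixed $m$ remains open. For $B_0=q^2A$ we have not treated the critical value of $q$ itself. We do not claim that the rate $1/K$ in Theorem 5.3 is optimal.

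The lower bounds are worst-case statements. They use nearly singular matrices $B_k$, and the open sets in Theorem 3.2 may be very small. Theorem 4.1 shows that monitoring the determinant does not detect the difficulty. Whether some other rule for the damping parameter $\theta_k$ removes it is not settled here.
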